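# Causal Bounds and Instrumental Inequalities with Many Levels: A Threshold at Odds Ratio Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument $A$ restricts the causal effect of a treatment $B$ on a response $C$, even when $B$ and $C$ are confounded. For binary variables the restrictions are known explicitly, both for joint data on $(C,B,A)$ and for separate data on $(C,A)$ and $(B,A)$. We determine how far such results extend when $A$ and $B$ have any finite number of levels, assuming neither linearity nor monotonicity. For separate data and a binary response, if no odds ratio between $A$ and $C$ exceeds 2, then a simple inequality is necessary and sufficient for the model, and the sharp bounds on the average causal effect have a closed form. For joint data and any finite response, if no odds ratio between $A$ and $C$ given $B$ exceeds 2, then Pearl's instrumental inequality is necessary and sufficient. Each of these three problems becomes NP-hard when 2 is replaced by any larger constant. With no restriction on odds ratios, data that satisfy Pearl's inequality, or its analogue for separate data, lie within total variation distance $1/e$ of the model. Unless P = NP, no polynomial-time test guarantees a smaller constant for all finite state spaces.

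## 1 Introduction

Let $U$ be an unobserved common cause of a treatment $B$ and a response $C$. A variable $A$ with $A\perp\!\!\!\perp U$ and $C\perp\!\!\!\perp A\mid(B,U)$ can be used as an instrument. Two questions then arise: whether the data could have come from such a model, and which causal effects they allow.

For binary variables both have short answers. Robins (1989) and Manski (1990) bounded the causal effect, and Balke and Pearl (1997) found the sharp bounds. Pearl (1995) derived the instrumental inequality

$$I:=\max_b\sum_c\max_a P(c,b\mid a)\le 1. \tag{1}$$

These results need joint observations of all three variables. In Mendelian randomisation, the genotype–phenotype and genotype–disease associations usually come from different studies. Ramsahai (2007) used the polytope method of Dawid (2003) to obtain an inequality and sharp bounds for such bivariate data. He treated binary variables and left larger state spaces to computation.

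Later work suggests that the short answers are special to small state spaces. Bonet (2001) showed that Eq.(1) is no longer sufficient when $A$ has three levels. It remains sufficient when $A$ and $C$ are binary (Bhadane et al., 2025). Richardson and Robins (2014) and Kédagni and Mourifié (2020) settled the tri-variate problem for binary $B$ and $C$ and any instrument. Song et al. (2024) characterised the general tri-variate model by a linear system whose size is exponential in the number of treatments. Boushehrian et al. (2026) showed that the number of sharp inequalities grows exponentially with the number of response levels. For bivariate data, further small cases were studied by Palmer et al. (2011), Ramsahai (2012) and Trane and Kang (2022).

We show that short answers survive for any number of instrument and treatment levels, provided the instrument is only moderately associated with the response. We also find exactly where they stop. Let $K$ bound the odds ratios between $A$ and $C$, taken marginally for bivariate data and conditionally on $B$ for tri-variate data. This is a property of the observed tables and adds no causal assumption. Table 1 summarises the results.

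Table 1: Results for arbitrary finite $A$ and $B$.

| Data | Response | Problem | Explicit solution | NP-hard |
|---|---|---|---|---|
| bivariate | binary | testing | $K\le2$, Eq.(7) | every $K>2$ |
| bivariate | binary | sharp bounds | $K\le2$, Eq.(8) | every $K>2$ |
| tri-variate | any finite | testing | $K\le2$, Eq.(1) | every $K>2$ |
| bivariate | any finite | testing | | every $K>1$ |
| tri-variate | binary | sharp bounds | | every $K>1$ |

The explicit solutions are given in §3 and §4, and the hardness results in §5. In §6 we drop the restriction on odds ratios. There we show that $I\le1$ places the data within distance $e^{-1/I}$ of the model, and that this is optimal. It is a quantitative counterpart to the results of Bonet (2001) and Gunsilius (2021) on the untestability of instruments when the treatment is continuous.

## 2 Model

The variables $A$, $B$ and $C$ have finite sample spaces, $B$ has at least two levels, and $U$ is arbitrary. We call a value of $A$ an *arm* and write

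$$\zeta_a(b,c)=P(B=b,C=c\mid A=a).$$

The margins of $\zeta_a$ are $\theta_a(b)$ and $\gamma_a(c)$. Tri-variate data consist of the tables $\zeta_a$, and bivariate data of the pairs $(\theta_a,\gamma_a)$. Sampling error is ignored.

The model assumes the two independence relations of §1 and the usual causal interpretation

$$\mu_b(c):=P(C=c\,\|\,B=b)=E\{P(C=c\mid B=b,U)\},$$

where $\|$ denotes intervention. We do not require $A$ to be associated with $B$. Data are *compatible* if some model produces them.

For a binary response we abbreviate $\gamma_a(1)$ to $\gamma_a$, the *risk* in arm $a$, and $\mu_b(1)$ to $\mu_b$. The average causal effect comparing two treatments, labelled 1 and 0, is $\alpha=\mu_1-\mu_0$. A mixture of models is a model, so the possible values of $\alpha$ form an interval. Its endpoints are the *sharp bounds*.

Given $U$, draw independently $F_b\sim P(C\mid B=b,U)$ for each $b$ and $B_a\sim P(B\mid A=a,U)$ for each $a$. Then $F_b$ has law $\mu_b$ and $(B_a,F_{B_a})$ has law $\zeta_a$. Conversely, any random vector $F=(F_b)$, coupled separately with each $B_a$, defines a model with $U=F$. We can therefore work with the law of $F$ and check one arm at a time. No counterfactual interpretation of $F$ is needed.

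We use the following form of the max-flow min-cut theorem. Let $J$ be a random subset of a finite set whose elements have weights $p_i\ge0$. Consider randomised rules that select at most one element of $J$ and select each $i$ with overall probability at most $p_i$. The largest probability of making a selection is

$$\min_T\Big\{\sum_{i\notin T}p_i+P(J\cap T\ne\emptyset)\Big\}. \tag{2}$$

For a binary response and a nonempty set $T$ of treatments, define

$$L_T=\max\Big\{0,\ \max_a\,[\gamma_a+\theta_a(T)-1]\Big\},\qquad H_T=\min\Big\{1,\ \min_a\,[\gamma_a+1-\theta_a(T)]\Big\}.$$

We write $L_b$ for $L_{\{b\}}$ and $L_{bb'}$ for $L_{\{b,b'\}}$, and similarly for $H$.

**Lemma 1.** *(a) A law of $F$ can produce the tables $\zeta_a$ if and only if, for every arm and all sets $S_b$ of response values,*

$$\sum_b\zeta_a(b,S_b)\le P(F_b\in S_b\text{ for some }b). \tag{3}$$

*(b) For a binary response, a law of $F$ can produce the bivariate data if and only if, for every nonempty $T$,*

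$$P(F_b=1\text{ for all }b\in T)\le H_T,\qquad P(F_b=0\text{ for all }b\in T)\le1-L_T. \tag{4}$$

Part (a) is known; see Beresteanu, Molchanov and Molinari (2012) and Song et al. (2024).

*Proof.* For (a), apply Eq.(2) with $J=\{(b,F_b)\}_b$ and weights $\zeta_a$.

For (b), fix an arm. The values of $P(F_B=1)$ over couplings with $B\sim\theta_a$ form an interval. Take $J=\{b:F_b=1\}$ and weights $\theta_a$. Every coupling gives a rule, which selects $B$ when $F_B=1$. Every rule can be completed to a coupling by allocating the unused probability. So the upper end of the interval is

$$\min_T\{1-\theta_a(T)+P(F_b=1\text{ for some }b\in T)\}.$$

Requiring this to be at least $\gamma_a$ in every arm gives the second inequality of Eq.(4). Exchanging the response labels gives the first. ∎

## 3 Bounding Causal Effects from Bivariate Data

Let the response be binary, with all risks in $[l,u]$, where $0<l\le u<1$. Then $L_T\le u$ and $H_T\ge l$ for every $T$. We use two conditions on this interval:

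$$u^2\le l\quad\text{and}\quad(1-l)^2\le1-u, \tag{5}$$

$$\frac ul+\frac{1-l}{1-u}\le3. \tag{6}$$

The two ratios in Eq.(6) are at least 1, so their sum is at most one plus their product. The product is the odds ratio between risks $u$ and $l$. Hence an odds ratio of at most 2 implies Eq.(6). In turn Eq.(6) implies Eq.(5), as shown in Appendix A.

The inequality of Ramsahai (2007), written for any number of levels, is

$$\gamma_a-\gamma_{a'}\le2-\theta_a(b)-\theta_{a'}(b)\qquad\text{for all }a,a',b. \tag{7}$$

It says that $L_b\le H_b$ for every $b$. For distinct treatments $i$ and $j$, put

$$
\begin{aligned}
H_i^*&=\min\Big\{H_i,\ \min_{b\ne i}\,(1+H_{ib}-L_b)\Big\},\\
L_j^*&=\max\Big\{L_j,\ \max_{b\ne j}\,(L_{jb}-H_b)\Big\},\\
\Delta(i,j)&=\min\Big\{H_i^*-L_j^*,\ \min_{b\ne i,j}\,(1+H_{ib}-L_{jb})\Big\}.
\end{aligned}
$$

A minimum over an empty set is omitted.

**Theorem 1.** *Consider bivariate data with a binary response, all risks in $[l,u]$, and any finite numbers of arms and treatments.*

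*(a) Under Eq.(5), the data are compatible if and only if Eq.(7) holds.*

*(b) In every model that produces the data,*

$$-\Delta(0,1)\le\alpha\le\Delta(1,0). \tag{8}$$

*Under Eqs.(6) and (7), these bounds are sharp.*

*Proof.* Applied to sets of size one and two, Eq.(4) gives

$$L_b\le\mu_b\le H_b,\qquad L_{bb'}\le\mu_b+\mu_{b'}\le1+H_{bb'}.$$

Thus Eq.(7) is necessary. We also obtain $\mu_i\le H_i^*$, $\mu_j\ge L_j^*$ and $\mu_i-\mu_j\le1+H_{ib}-L_{jb}$, which prove Eq.(8).

Now assume Eqs.(5) and (7). Choose $\mu_b$ in the nonempty set $[L_b,H_b]\cap[l,u]$, and let the $F_b$ be independent with these means. Eq.(4) holds for single treatments. For $|T|\ge2$, its two probabilities are at most $u^2\le l\le H_T$ and $(1-l)^2\le1-u\le1-L_T$. This proves (a).

Attaining the bounds requires a dependent construction, which is given in Appendix A. ∎

Appendix A also shows that, under Eqs.(6) and (7), the data force $\alpha<0$ exactly when $H_1<L_0$. This requires two arms with

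$$\theta_a(1)+\theta_{a'}(0)>2-(u-l)\ge1.8.$$

By symmetry the same is required for the data to force $\alpha>0$. In this range, no number of genotypes or phenotype categories can establish the sign of the effect unless two genotypes come close to determining the phenotype.

**Vitamin A supplementation.** In the data analysed by Ramsahai (2007), the risks are 0.9936 and 0.9962, and the probabilities of treatment are 0 and 0.8. The left side of Eq.(6) is 2.69. Eq.(8) gives $-0.1974\le\alpha\le0.0064$, in agreement with his calculation.

**Three treatments.** For the hypothetical data in Table 2, the left side of Eq.(6) is 2.98.

Table 2: A trial with three arms and three treatments.

| $a$ | $\theta_a(0)$ | $\theta_a(1)$ | $\theta_a(2)$ | $\gamma_a$ |
|---|---|---|---|---|
| 1 | 0 | 0 | 1 | 0.20 |
| 2 | 0.5 | 0 | 0.5 | 0.35 |
| 3 | 0 | 0.9 | 0.1 | 0.22 |

The single-treatment inequalities give $-0.73\le\alpha\le0.32$. The third treatment raises the lower bound on $\mu_0$ from 0 to $L_{02}-H_2=0.15$, and the sharp bounds are $-0.73\le\alpha\le0.17$.

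## 4 Tri-variate Data

The response may now have any finite number of levels. We say that the *conditional odds ratios are at most $K$* if

$$\zeta_a(b,c)\,\zeta_{a'}(b,c')\le K\,\zeta_a(b,c')\,\zeta_{a'}(b,c)\qquad\text{for all }a,a',b,c,c'. \tag{9}$$

This allows zero cells. It places no restriction on the association between $A$ and $B$, or on differences in response between treatments.

**Theorem 2.** *For any finite $A$, $B$ and $C$, tri-variate data with conditional odds ratios at most 2 are compatible if and only if they satisfy the instrumental inequality, Eq.(1).*

*Proof.* In any model $\zeta_a(b,c)\le\mu_b(c)$, which gives Eq.(1).

Conversely, assume Eq.(1). Let the $F_b$ be independent, with laws

$$\mu_b(c)=\frac{\max_a\zeta_a(b,c)}{\sum_{c'}\max_a\zeta_a(b,c')}.$$

If treatment $b$ never occurs, choose $\mu_b$ arbitrarily. We verify Eq.(3) for a fixed arm $a$ and fixed sets $S_b$.

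On the support of $\mu_b$, put $f_b(c)=\zeta_a(b,c)/\mu_b(c)$. Eq.(1) gives $f_b\le1$. In Eq.(9), choose $a'$ to maximise $\zeta_{a'}(b,c')$. This gives

$$\zeta_a(b,c)\,\mu_b(c')\le2\,\zeta_a(b,c')\,\mu_b(c),$$

so $f_b(c)\le2f_b(c')$ throughout the support.

Let $w_b=\mu_b(S_b)$, and write $\zeta_a(b,S_b)=x_bw_b$, taking $x_b=0$ if $w_b=0$. When $w_b>0$, the number $x_b$ is an average of values of $f_b$. Hence $0\le x_b\le1$ and $f_b\ge x_b/2$ in all cases. It follows that

$$\theta_a(b)\ge x_bw_b+\tfrac12x_b(1-w_b).$$

Summing over treatments gives

$$\sum_bx_b(1+w_b)\le2. \tag{10}$$

Relabel the treatments so that $w_1\ge w_2$ are the two largest of the $w_b$. Since $w/(1+w)$ is increasing, Eq.(10) implies

$$\sum_bx_bw_b\le x_1w_1+\frac{w_2}{1+w_2}\{2-x_1(1+w_1)\}.$$

For the same reason, the right side is nondecreasing in $x_1$. Setting $x_1=1$ gives

$$\sum_b\zeta_a(b,S_b)\le w_1+\frac{w_2(1-w_1)}{1+w_2}\le1-(1-w_1)(1-w_2).$$

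The last expression is $P(F_1\in S_1\text{ or }F_2\in S_2)$, so Eq.(3) holds. ∎

Consequently, every other valid constraint on tri-variate data, including Bonet's, follows from Eq.(1) unless some conditional odds ratio exceeds 2.

## 5 Larger Odds Ratios

We now show that the constants in Theorems 1 and 2 cannot be improved. Inputs are explicit tables of rational numbers, with unbounded numbers of arms and treatments. By *NP-hard* we mean that a polynomial-time algorithm would imply P = NP. For bivariate data with a general response, odds ratios are defined by Eq.(9) with $\gamma_a(c)$ in place of $\zeta_a(b,c)$.

**Theorem 3.** *Fix $0<l<u<1$ and $K>1$.*

*(a) If Eq.(5) fails, deciding compatibility is NP-hard for bivariate data with a binary response and all risks in $[l,u]$. The same holds for tri-variate data with a binary response and $P(C=1\mid b,a)\in[l,u]$ wherever it is defined.*

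*(b) If Eq.(6) fails, computing the sharp bounds on $\alpha$ is NP-hard for bivariate data with a binary response and all risks in $[l,u]$, even when the data are known to be compatible.*

*(c) For a sufficiently large fixed number of response levels, deciding compatibility is NP-hard for bivariate data with odds ratios at most $K$.*

*(d) Computing the sharp bounds on $\alpha$ is NP-hard for compatible tri-variate data with a binary response and conditional odds ratios at most $K$.*

The proof is in Appendix B. Together with Theorem 1, parts (a) and (b) classify every interval of risks for bivariate data.

To recover Table 1, take $l=1-2\epsilon$ and $u=1-\epsilon$. Both Eq.(5) and Eq.(6) fail, while the odds ratio $2(1-\epsilon)/(1-2\epsilon)$ tends to 2 as $\epsilon\to0$. Parts (c) and (d) explain why Theorem 1 concerns binary responses and why Theorem 2 concerns only testing.

## 6 Unrestricted Data

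When exact answers are hard to compute, approximate ones might still be available. Bounding and testing behave differently in this respect.

### 6.1 Bounds

**Theorem 4.** *Fix $0<\epsilon<1$. Suppose a polynomial-time algorithm returns an interval containing every possible value of $\alpha$, for all compatible data with a binary response. Unless P = NP, there are data for which its interval has width greater than $2-\epsilon$, although the sharp interval has width at most $\epsilon$. This holds for both bivariate and tri-variate data.*

The proof is in Appendix B. Since $\alpha\in[-1,1]$, any efficient method must sometimes be almost uninformative about an effect that is almost identified.

### 6.2 Tests

For bivariate data, define $I$ as the smallest value of the left side of Eq.(1) over tables $\zeta_a$ with the given margins. This is a linear programme of polynomial size, and $I\le1$ is necessary for compatibility.

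The *distance* from the data to a particular model is the largest total variation distance between a supplied distribution ($\zeta_a$, or $\theta_a$ and $\gamma_a$) and its counterpart in that model. The *distance to compatibility* is the minimum over models.

**Theorem 5.** *Let $\lambda\ge1$. The following hold for both bivariate and tri-variate data, with $A$, $B$ and $C$ ranging over all finite state spaces.*

*(a) If $I\le1/\lambda$, the distance to compatibility is at most $e^{-\lambda}$. More precisely, suppose $\lambda\zeta_a(b,c)\le\mu_b(c)$ for probability distributions $\mu_b$. Then some model has the same $\theta_a$, intervention distributions $\mu_b$, and tables $\zeta'_a\ge(1-e^{-\lambda})\zeta_a$.*

*(b) For rational $\lambda$ and $0<\epsilon<e^{-\lambda}$, there are data with $I\le1/\lambda$ whose distance to compatibility is at least $e^{-\lambda}-\epsilon$. It is NP-hard to distinguish such data from compatible data with $I\le1/\lambda$.*

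The proof is in Appendix C. Taking $\lambda=1$, the test $I\le1$ accepts all compatible data and rejects all data at distance greater than $1/e$. Unless P = NP, no polynomial-time test has this property with a smaller constant.

Part (a) also limits statistical power, whatever computation is allowed. If the population has $I\le1$, then the law of $n$ independent observations is within $ne^{-1/I}$ of a law produced by the model. The power of any test therefore exceeds its size by at most $ne^{-1/I}$.

## 7 Conclusion and Discussion

Many levels do not by themselves make the instrumental variable model difficult. When the relevant odds ratios are at most 2, Pearl's inequality is complete for all finite tri-variate data. For bivariate data with a binary response, Ramsahai's inequality is then complete and Eq.(8) is sharp. Common genetic variants typically have disease odds ratios in this range. Outside it, Eqs.(1), (7) and (8) remain valid, but they need not use all the information in the data.

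The hardness results describe the worst case as the numbers of arms and treatments grow. They do not prevent exact computation for small tables or under further assumptions such as monotonicity. We have not treated the case in which a third table, on $(C,B)$, is supplied, nor the construction of confidence intervals for the bounds.

## A Appendix: Attainment of the Bounds

Assume Eqs.(6) and (7). Put $d=u-l$ and $r=l/(1-d)$, so that $1-r=(1-u)/(1-d)$. Eq.(6) is equivalent to $d/l+d/(1-u)\le1$, and also to each of

$$d+(1-d)r^2\le l,\qquad d+(1-d)(1-r)^2\le1-u. \tag{11}$$

In particular $d\le\min(l,1-u)$. Since $1/l+1/(1-u)\ge4/(1-d)$, we also have $d\le1/5$. By Jensen's inequality, the left sides in Eq.(11) are at least $u^2$ and $(1-l)^2$ respectively, and strictly so if $d>0$. This shows that Eq.(6) implies Eq.(5).

**Choice of means.** By symmetry it suffices to attain $\Delta(1,0)$. Set

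$$y=L_0^*,\qquad x=\max\Big\{1-H_1^*,\ \max_{b\ne0,1}(L_{0b}-H_{1b})-y\Big\}.$$

Then $x,y\ge0$ and $1-x-y=\Delta(1,0)$. We will take $\mu_1=1-x$ and $\mu_0=y$.

We have $x\ge1-H_1$ and $y\ge L_0$. Every difference $L_T-H_{T'}$ is at most $d$, so

$$(x=1-H_1\ \text{ or }\ x\le d)\qquad\text{and}\qquad(y=L_0\ \text{ or }\ y\le d). \tag{12}$$

Together with Eq.(7) and $d\le\min(l,1-u)$, this gives

$$x\le1-l,\qquad y\le u,\qquad L_1\le1-x\le H_1,\qquad L_0\le y\le H_0.$$

For each $b\ne0,1$, choose $\mu_b$ with

$$\max\{l,\ L_b,\ L_{0b}-y\}\le\mu_b\le\min\{u,\ H_b,\ H_{1b}+x\}. \tag{13}$$

This is possible. Comparisons involving $l$ or $u$ follow from $H_T\ge l$ and $L_T\le u$. The comparison $L_b\le H_b$ is Eq.(7). The other three follow from the definitions of $x$ and $y$.

**Construction.** Let $V$ be uniform on $[0,1]$. When $V\le d$, set

$$F_1=\mathbf 1\{V>x\},\qquad F_0=\mathbf 1\{V>d-y\},\qquad F_b=\mathbf 1\{V\le\mu_b-l\}\quad(b\ne0,1).$$

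Given $V>d$, let all coordinates be independent, with

$$P(F_1=0)=\frac{(x-d)_+}{1-d}\le1-r,\qquad P(F_0=1)=\frac{(y-d)_+}{1-d}\le r,\qquad P(F_b=1)=r.$$

The means are $1-x$, $y$ and $\mu_b$, so Eq.(4) holds for single treatments.

**First inequality of Eq.(4).** Any two coordinates other than $F_1$ both equal one with probability at most $d+(1-d)r^2\le l\le H_T$. Only the pairs containing treatment 1 remain. For $b\ne0,1$, Eq.(13) gives

$$P(F_1=F_b=1)\le(\mu_b-l-x)_++l=\max(\mu_b-x,\,l)\le H_{1b}.$$

Also $P(F_1=F_0=1)\le y$, which suffices if $y\le l$. If $y>l$, then $y>d$, and $y=L_0$ by Eq.(12). Since $x\ge L_0-H_{10}$ and $y-d\le l$,

$$P(F_1=F_0=1)\le(d-x)_++y-d=\max(y-x,\,y-d)\le H_{10}.$$

**Second inequality of Eq.(4).** Any two coordinates other than $F_0$ both equal zero with probability at most $d+(1-d)(1-r)^2\le1-u\le1-L_T$. For $b\ne0,1$,

$$P(F_0=F_b=0)\le(u-\mu_b-y)_++1-u\le1-L_{0b}.$$

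Also $P(F_0=F_1=0)\le x$, which suffices if $x\le1-u$. Otherwise $x>d$ and $x=1-H_1$. Since $y\ge L_{01}-H_1$ and $x-d\le1-u$,

$$P(F_0=F_1=0)\le(d-y)_++x-d=\max(x-y,\,x-d)\le1-L_{01}.$$

Lemma 1(b) now gives a model with $\alpha=\Delta(1,0)$, which completes the proof of Theorem 1. ∎

If $x\le d$ or $y\le d$, then $1-x-y\ge0$. By Eq.(12), the upper bound is therefore negative exactly when $H_1<L_0$, as stated in §3.

## B Appendix: Hardness

The fractional chromatic number $\chi_f(G)$ of a graph is the least total weight of independent sets covering each vertex with weight one. Thus $p\,\chi_f(G)\le1$ if and only if some random independent set contains every vertex with probability exactly $p$. When such a set exists, the least possible probability that it is nonempty is $p\,\chi_f(G)$.

Approximating $\chi_f$ within any constant factor is NP-hard (Lund and Yannakakis, 1994). Hence so is deciding whether $p\,\chi_f(G)\le1$, given $G$ and a rational $p\in(0,\tfrac12]$.

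Pitowsky (1991) showed that recognising feasible pairwise probabilities of events is NP-hard. We need a version in which the prescribed probabilities are arbitrarily close to those of independent events.

### B.1 Nearly independent variables

Fix $r_0\in(0,1)$ and an integer $m\ge2$, and let $n=\lfloor mr_0\rfloor$. Given $(G,p)$, create a block of $m$ binary variables $F_v$ for each vertex of $G$. Call a pair $v\ne w$ *marked* if the two variables lie in the same block or in adjacent blocks. Put

$$r=\frac{n+p}{m},\qquad t_{vw}=\begin{cases}\dfrac{n(n-1)+2np}{m(m-1)}&\text{within a block},\\[2ex]\dfrac{n^2+2np}{m^2}&\text{between adjacent blocks}.\end{cases}$$

As $m\to\infty$, we have $r\to r_0$ and $t_{vw}\to r_0^2$, uniformly in $G$ and $p$. Below, $m$ is always a sufficiently large constant.

**Lemma 2.** *There is a law with*

$$P(F_v=1)=r\ \text{ for all }v,\qquad P(F_v=F_w=1)\le t_{vw}\ \text{ for all marked pairs} \tag{14}$$

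*if and only if $p\,\chi_f(G)\le1$. In that case there is one with equality for all marked pairs.*

*Proof.* Assume Eq.(14), and let $S_i$ be the sum of block $i$. Then $ES_i=n+p$ and $E\{S_i(S_i-1)\}\le n(n-1)+2np$. Hence

$$E\{(S_i-n)(S_i-n-1)\}\le0.$$

The product is nonnegative because $S_i$ is an integer. So $X_i=S_i-n$ takes values in $\{0,1\}$ and has mean $p$. For adjacent blocks, $E(S_iS_j)\le n^2+2np$ gives $E(X_iX_j)=0$. The $X_i$ are therefore the indicators of a random independent set.

Conversely, given such indicators, choose a uniform subset of size $n+X_i$ independently in each block, and set its variables to one. This gives Eq.(14) with equality. ∎

The indices $v$ will be treatments. We use two kinds of arm.

- A *single arm* for $v$ assigns $v$ with certainty. Its risk fixes $P(F_v=1)$.
- A *pair arm* for $v,w$ with risk $t$ assigns each with probability $\tfrac12$. In its tri-variate version, both conditional risks equal $t$.

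A pair arm forces $P(F_v=F_w=1)\le t$. It is reproduced whenever $F_v$ and $F_w$ have equal means and this probability equals $t$. To see this, choose the treatment with the smaller value of $F$, breaking ties by a fair coin.

### B.2 Proof of Theorem 3

**(a)** Exchanging the response labels if necessary, assume $u^2>l$. Choose $r_0$ with $\sqrt l<r_0<u$. Use a single arm with risk $r$ for every $v$, and a pair arm with risk $t_{vw}$ for every marked pair. All risks lie in $[l,u]$. By Lemma 2, the data of either kind are compatible if and only if $p\,\chi_f(G)\le1$.

**(b)** Equality in Eq.(6) implies strict inequalities in Eq.(5), by Appendix A. After decreasing $u$, we may therefore assume that Eq.(6) fails and Eq.(5) holds.

With $d=u-l$, failure of Eq.(6) means $d+l^2/(1-d)>l$. Choose a rational $x$ slightly below $d$, and define $r_0$ by $(1-x)r_0=l+(d-x)/2$. Then

$$l<(1-x)r_0,\qquad l<x+(1-x)r_0^2<x+(1-x)r_0<u.$$

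Add treatments 0 and 1, and use the following arms, all with risks in $[l,u]$:

- a single arm for treatment 0, with risk $(1-x)r$;
- for every $v$, a single arm with risk $x+(1-x)r$;
- for every $v$, an arm with $\theta(1)=x$, $\theta(v)=1-x$ and risk $(1-x)r$;
- for every marked pair, a pair arm with risk $x+(1-x)t_{vw}$.

The third kind of arm forces $P(F_1=F_v=1)\le(1-x)r$. Thus $P(F_1=0,F_v=1)\ge x$, and $\mu_1\le1-x$. If $\mu_1=1-x$, then every $F_v$ equals one on $\{F_1=0\}$, and the conditional law given $F_1=1$ satisfies Eq.(14).

Conversely, suppose $p\,\chi_f(G)\le1$. With probability $x$, set $F_1=0$ and all $F_v=1$. Otherwise set $F_1=1$ and use the law with equality from Lemma 2. Draw $F_0$ independently with its required mean. In the third kind of arm, choose treatment 1 exactly when $F_1=0$. This reproduces all the arms.

Since $\mu_0$ is fixed, the value $\alpha=1-x-\mu_0$ is possible exactly when $p\,\chi_f(G)\le1$, and no larger value is ever possible.

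It remains to show that the data are always compatible. Each arm on its own is reproduced by the construction above with $G$ replaced by a single edge, which is allowed because $p\le\tfrac12$. The means used do not depend on the arm, so $L_b\le H_b$ for every $b$. Theorem 1(a) gives compatibility.

**(c)** Choose $N\ge3$ with $\{N/(N-2)\}^2\le K$. We reduce from $N$-colourability of a graph, which is NP-hard. The treatments are the vertices and the responses are the colours. Put $s=1/\{N(N-1)\}$.

For every vertex, use an arm that assigns it with certainty and has a uniform response. For every edge $vw$ and every ordered pair of distinct colours $c,c'$, use an arm with $\theta(v)=1-s$ and $\theta(w)=s$. Its response law is the uniform law with mass $s$ moved from $c$ to $c'$. Any two response probabilities have ratio at most $N/(N-2)$, so the odds ratios are at most $K$.

In such an arm, $C$ can differ from the uniform variable $F_v$ only on $\{B=w\}$, which has probability $s$. Moving mass $s$ from $c$ to $c'$ therefore forces $F_v=c$ and $F_w=c'$ on that event. Thus $P(F_v=c,F_w=c')\ge s$. Summing over $c\ne c'$ shows that $F$ is almost surely a proper colouring.

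Conversely, apply a uniform permutation of the colours to a proper colouring. Choosing $w$ exactly when $(F_v,F_w)=(c,c')$ reproduces the arm.

**(d)** Take $r_0=\tfrac12$ and a small rational $x>0$. Add treatments 0 and 1, and use these tri-variate arms:

1. $(B,C)=(1,0)$ with probability $x$, and $(B,C)=(0,1)$ otherwise.
2. For every $v$: $(B,C)=(1,0)$ with probability $x$, and otherwise $B=v$ with risk $\tfrac14$.
3. For every $v$: a single arm with risk $xr+(1-x)/4$.
4. For every marked pair: $(B,C)=(0,1)$ with probability $1-x$, and otherwise the pair arm with risk $t_{vw}$.

For small $x$ and large $m$, all conditional risks for the treatments $v$ are close to $\tfrac14$. Treatments 0 and 1 have constant responses. So the conditional odds ratios are at most $\min(K,2)$. For each $v$, arm 3 dominates the other arms in both cells $(v,0)$ and $(v,1)$. Hence Eq.(1) holds, and the data are compatible by Theorem 2.

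Arm 1 forces $\alpha=1-P(F_1=0)-P(F_0=1)\le0$. If $\alpha=0$, then $Q=\{F_1=0\}$ has probability $x$ and $\{F_0=1\}=Q^c$. In arm 2 we must then have $\{B=1\}=Q$, so $P(F_v=1\mid Q^c)=\tfrac14$. Arm 3 gives $P(F_v=1\mid Q)=r$. In arm 4 we must have $\{B=0\}=Q^c$, so Eq.(14) holds conditionally on $Q$.

Conversely, suppose $p\,\chi_f(G)\le1$. On an event $Q$ of probability $x$, set $F_0=F_1=0$ and use the law with equality from Lemma 2. Off $Q$, set $F_0=F_1=1$ and give each $F_v$ mean $\tfrac14$. This reproduces the arms with $\alpha=0$. So the sharp upper bound is zero if and only if $p\,\chi_f(G)\le1$. ∎

### B.3 Proof of Theorem 4

Let $G$ have $N$ vertices and at least one edge, and suppose $p\,\chi_f(G)\le1$. Then $p\le\tfrac12$. Take the vertices as treatments, together with treatment 1. Use a single arm with risk $p$ for each vertex and a pair arm with risk 0 for each edge. For each vertex $v$, add an arm with $\theta(1)=p$, $\theta(v)=1-p$ and risk 0.

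By Lemma 1(b), these arms say exactly that $\{v:F_v=1\}$ is a random independent set with inclusion probabilities $p$, and that it is empty whenever $F_1=1$. So $\mu_1$ ranges over $[0,\,1-p\chi_f(G)]$.

Add a disjoint copy of this construction for treatment 0, with the response labels exchanged. The sharp interval for $\alpha$ then has width $2\{1-p\chi_f(G)\}$. In every arm either $B$ or $C$ is constant, so bivariate and tri-variate data carry the same information.

Suppose an algorithm returns width at most $2-\epsilon$ whenever the sharp width is at most $\epsilon$. Run it for $p=j\epsilon/(2N)$, $j=1,2,\dots$, and stop when it first returns width at most $2-\epsilon$. We may take $\epsilon$ rational. Since $\chi_f(G)\le N$, each step increases $p\chi_f(G)$ by at most $\epsilon/2$. The procedure therefore stops while $p\chi_f(G)\le1$. At that point, validity of the returned interval gives $p\chi_f(G)\ge\epsilon/2$. This approximates $\chi_f(G)$ within the factor $2/\epsilon$, so P = NP. ∎

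## C Appendix: Distance to Compatibility

### C.1 Proof of Theorem 5(a)

The argument uses the fair contention resolution idea of Feige and Vondrák (2006). Oufkir, Fawzi and Berta (2024) obtained a related guarantee, with the same factor $1-1/e$, for channel simulation. There the law of the message is not prescribed.

If $I\le1/\lambda$, distributions $\mu_b\ge\lambda\max_a\zeta_a(b,\cdot)$ exist. For bivariate data, use tables attaining $I$. It therefore suffices to prove the more precise statement.

Draw $F_b\sim\mu_b$ independently. In arm $a$, independently declare each $b$ *active* with probability $\lambda\zeta_a(b,F_b)/\mu_b(F_b)$. The active set $J$ contains the treatments independently, with probabilities $\lambda\theta_a(b)$. For every $T$, concavity gives

$$P(J\cap T\ne\emptyset)\ge1-e^{-\lambda\theta_a(T)}\ge(1-e^{-\lambda})\theta_a(T).$$

By Eq.(2), some rule depending only on $J$ selects each $b$ from $J$ with probability exactly $(1-e^{-\lambda})\theta_a(b)$. Given $J$, an active coordinate $F_b$ has law $\zeta_a(b,\cdot)/\theta_a(b)$. The selections thus contribute exactly $(1-e^{-\lambda})\zeta_a$ to the table.

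When nothing is selected, draw $B$ independently from $\theta_a$. The resulting model has the required $\theta_a$ and $\mu_b$. ∎

### C.2 Proof of Theorem 5(b)

We adapt the maximum coverage reduction of Feige (1998). Here a covering alone is not enough, since a model must reproduce prescribed probabilities exactly. Random permutations of colours achieve this. The same symmetry was used by Feige, Halldórsson, Kortsarz and Srinivasan (2002).

**A labelling problem.** For a graph $G$ and an integer $R$, let $X$ be the set of $R$-tuples of edges. Draw $x$ uniformly from $X$, and form $y$ by choosing a uniform endpoint of each edge. Call $x$ and $y$ neighbours if they can arise in this way.

A label of $x$ is a proper 3-colouring of each of its edges separately, so there are $6^R$ labels. A label of $y$ is an $R$-tuple of colours. The restriction map $\pi_{xy}$ between labels is $2^R$-to-one. The *value* of $G$ is the largest probability, over labellings of all $x$ and $y$, that the label of $x$ restricts to the label of $y$.

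We use two published results. There is a constant $\kappa>0$ for which it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\kappa$ of the edges monochromatic (Petrank, 1994). For graphs of the second kind, the parallel repetition theorem (Raz, 1998) makes the value at most any prescribed $\sigma>0$, with $R$ depending only on $\kappa$ and $\sigma$.

**The data.** Fix an integer $D\ge2$. There are $M=\lceil\lambda|X|\rceil$ treatments. The response values are the pairs $(x,\ell)$, where $\ell$ is a label of $x$.

An arm is a tuple $a=(y,x_1,\dots,x_D,h)$, where the $x_i$ are neighbours of $y$ and $h$ maps the labels of $y$ into $\{1,\dots,D\}$. Set $\gamma_a(x,\ell)=6^{-R}$ if there is an $i$ with $x=x_i$ and $h(\pi_{xy}\ell)=i$, and set it to zero otherwise. Each of the $3^R$ labels of $y$ contributes $2^R$ pairs, so $\gamma_a$ is a probability distribution.

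Let $\theta_a$ be uniform and $\zeta_a=\theta_a\times\gamma_a$. Then $I\le|X|/M\le1/\lambda$. For fixed $R$ and $D$, the data have polynomial size.

**Colourable graphs.** Apply an independent uniform colour permutation to a proper colouring in each of the $R$ coordinates. This gives consistent labels $\ell_x$ and $\ell_y$, with each $\ell_x$ uniform.

Independently choose a uniform injection $\iota$ of $X$ into the treatments. Set $F_{\iota(x)}=(x,\ell_x)$, and set the other coordinates arbitrarily. In arm $a$, choose $B=\iota(x_i)$ with $i=h(\ell_y)$. Then $C$ has law $\gamma_a$, and $B$ is uniform and independent of $C$. The data are compatible.

**Graphs of value at most $\sigma$.** Fix any value of the vector $F$. Let $\Lambda_x$ be the set of labels $\ell$ for which $(x,\ell)$ occurs among its coordinates, and put $n_x=|\Lambda_x|$. Then $\sum_xn_x\le M$.

Choose a random arm as follows. Draw $y$ from its marginal law, draw the $x_i$ independently given $y$, and choose $h$ uniformly. Write $P_i=\pi_{x_iy}(\Lambda_{x_i})$. Say that $F$ *misses* the arm if none of its coordinates lies in the support of $\gamma_a$. This happens exactly when $h(j)\ne i$ for all $i$ and all $j\in P_i$.

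If the $P_i$ are disjoint, the probability of a miss over the choice of $h$ is at least

$$Z=(1-1/D)^{\sum_in_{x_i}}.$$

Each $x_i$ is uniform on $X$, so Jensen's inequality gives $EZ\ge(1-1/D)^{DM/|X|}$.

To control intersections, label each $x$ uniformly from $\Lambda_x$. Label each $y$ by drawing a neighbour $x'$ from the conditional law given $y$ and restricting an independent uniform element of $\Lambda_{x'}$. Use arbitrary labels when these sets are empty. This random labelling succeeds with probability at most $\sigma$. Hence, for $i\ne i'$,

$$E\left[\frac{\mathbf 1\{P_i\cap P_{i'}\ne\emptyset\}}{n_{x_i}n_{x_{i'}}}\right]\le\sigma,$$

where $0/0$ is read as zero. Since $(1-1/D)^n\le D/n$ for $n\ge1$, it follows that $E[Z\,\mathbf 1\{P_i\cap P_{i'}\ne\emptyset\}]\le D^2\sigma$. Summing over pairs shows that $F$ misses the random arm with probability at least

$$(1-1/D)^{DM/|X|}-D^4\sigma.$$

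We have $M/|X|\le\lambda+1/|X|$. Choosing first $D$ and then $R$ large makes the displayed bound at least $e^{-\lambda}-\epsilon$.

The bound holds for every value of $F$, so it holds on average in every model. In some arm, therefore, the response falls outside the support of $\gamma_a$ with probability at least $e^{-\lambda}-\epsilon$. The distance to compatibility is at least this large for both kinds of data, which proves the hardness claim. Taking $G$ to be the complete graph on four vertices gives such data unconditionally. ∎
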